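# WHEN CHANNEL MARGINALS DETERMINE THE LABEL: A CLASSIFICATION OF SYMMETRY GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training two channels separately reveals how each relates to the label, but not how they act together. We ask when that information already determines the label. One channel reports an orientation $T$ in a finite group $G$, the other reports an invariant context $C$, and the label is $TC$. The channel–label marginals can identify the labels on a constant fraction of all input pairs if and only if $G$ is built from boundedly many cyclic and bounded groups. For every other family of groups, with the exception of its bounded-complexity members, any dense set of inputs can be almost entirely relabelled while both marginals stay exactly fixed. Equivalently, we classify the groups whose Cayley tables have smallest critical sets of size $(1-o(1))|G|^2$. They include all large nonabelian simple groups and all abelian groups of large rank. The proof combines a density increment with an absorption argument, and also gives a concentration theorem for arbitrary partial Latin squares.

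## 1 INTRODUCTION

PaD (Anonymous, 2027) studies the direction of a gene pair through a label $Y=TC$. Exchanging the genes reverses $T$ and fixes the background $C$. Additive scores then recover at most half of the gain from joint access. To attribute that gain, the paper compares mechanisms that have equal channel–label marginals and different joint behavior.

These two devices are closely related. On finite input sets, a binary rule is additive exactly when no other rule has the same channel–decision marginals (Ryser, 1957). With more labels, as when $k$ genes must be ordered, additivity is only a sufficient condition. A limit on additive scores then leaves open whether some other fusion of separately trained channels could succeed.

We therefore ask: *for which symmetry groups can the marginals alone determine the labels on a constant fraction of the inputs?* The size of the group does not decide this. Every cyclic group allows three quarters, while large simple groups allow a vanishing fraction.

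We give a complete classification of the groups, a structural restriction that needs no group, and a construction of exact relabellings that underlies both. Sections 3–5 state the results, and S1–S6 contain the proofs.

## 2 Related work

**From critical sets to group structure.** A critical set is a minimal set of entries that determines a Latin square. After the quadratic lower bound of Hatami & Qian (2016), Bean (2026) proved that every critical set of order $n$ has at least $\lfloor n^2/4\rfloor$ entries, which is sharp for cyclic tables. Ghandehari et al. (2005) showed by counting that some squares need $n^2-O(n^{5/3})$ entries. For $\mathbb Z_p^r$ with $p$ fixed, and hence for symmetric groups, $(1-o(1))n^2$ follows from the density Hales–Jewett theorem (Furstenberg & Katznelson, 1991). That argument finds a relabelling of bounded size. It cannot give a classification, because every relabelling in $\mathbb Z_p^r$ changes $\Omega(\log p)$ cells (Drápal & Kepka, 1989).

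**From corners to exact decompositions.** Corner-free sets are special cases of the identifiable sets below. Their density tends to zero in all large groups (Shkredov, 2006; Austin, 2015; Jaber et al., 2025). We borrow the density increment and the passage to subgroups from that literature. Lemma 1 uses the spectral positivity method of Kelley & Meka (2023), in the graph form of Kelley et al. (2024) and Filmus et al. (2024).

The partite decomposition theorem of Keevash (2018) requires all small vertex sets to have suitable common neighborhoods, whereas our graphs have exceptions. We therefore give a direct proof. It follows the refined absorption scheme, including its simulated edges (Delcourt & Postle, 2024; Delcourt et al., 2024). It also adapts the transformers of Barber et al. (2016) and the regularity boosting of Glock et al. (2023).

## 3 Tasks, marginals and twins

Let $G$ have order $n$, with table $L_G=\{(t,c,tc):t,c\in G\}$. Renaming by $g$ sends $(T,C,Y)$ to $(gT,C,gY)$, so the context is invariant. PaD's exchange is $G=\mathbb Z_2$, and orders of $k$ genes correspond to $G=S_k$.

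A *partial Latin square* of order $n$ is a set $S\subseteq[n]^3$ of *cells*, any two agreeing in at most one coordinate. It defines a task by drawing $(T,C,Y)$ uniformly from $S$. A *twin* of $S$ is a different labelling of the same input pairs with the same laws of $(T,Y)$ and $(C,Y)$. We call $S$ *identifiable* if it has no twin, and set

$$\iota(G)=\max\{|S|/n^2:\ S\subseteq L_G\text{ identifiable}\}.$$

Replacing each cell by a triangle gives a tripartite graph $\Gamma(S)$. The twins of $S$ are exactly the other triangle decompositions of $\Gamma(S)$. In particular, subsets of identifiable sets are identifiable.

An *additive rule* predicts $\arg\max_y[a(t,y)+b(c,y)]$, breaking ties in a fixed order.

**Proposition 1 (Three readings of $\iota$).**

1. The smallest critical set of $L_G$ has $(1-\iota(G))n^2$ entries.
2. A rule determined by its channel–decision marginals has accuracy at most $\iota(G)$ on uniform inputs. Every additive rule is so determined.
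3. Every $S\subseteq L_G$ has a labelling with the same marginals that agrees with the truth on at most $\iota(G)n^2$ cells.

*Proof.* (1) The other completions of $L_G\setminus S$ correspond to the twins of $S$.

(2) A twin of the correctly predicted cells would change the rule without changing its marginals. For an additive rule, perturb $a$ to remove ties. The rule is then the unique labelling of maximum total score, and total score depends only on the marginals.

(3) Choose a labelling with these marginals and the fewest agreements. Its agreement set is identifiable, since substituting a twin would shrink it. ∎

## 4 LIMITS OF MARGINAL IDENTIFICATION

Consider chains $G=G_0\ge G_1\ge\dots\ge G_m=1$ in which $G_i$ is the kernel of a complex representation of $G_{i-1}$ of dimension $d_i$. The *linear length* $\ell(G)$ is the least possible value of $\sum_i d_i$.

**Theorem 1 (Classification).** *There is an absolute $\beta>0$ such that every nontrivial finite group, with $\ell=\ell(G)$, satisfies*

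$$e^{-O(\ell\log 2\ell)}\ \le\ \iota(G)\ \le\ O\big((\log\log(\ell+16))^{-\beta}\big).\tag{1}$$

*Hence $\iota$ is bounded away from zero on a family of groups if and only if, for some $m$, every member has a subnormal series with at most $m$ factors, each cyclic or of order at most $m$.*

A cyclic factor can be read as integer addition whenever no carry occurs, at a constant cost in accuracy. The theorem says that marginals identify a constant fraction only in groups where boundedly many such readings and bounded guesses suffice.

Integer addition concentrates its cells on products of short intervals. Some concentration of this kind is necessary in every table. For a box $B=U_1\times U_2\times U_3$, put $v(B)=|B|/n^3$ and $s(B)=|S\cap B|/n^2$.

**Theorem 2 (Identification forces concentration).** *For all large $K$ there is $\lambda=\exp(-\exp(K^{O(1)}))$ with the following property. If $n\ge1/\lambda$, every identifiable partial Latin square of order $n$ with at least $2n^2/K$ cells has a box with $v(B)\ge\lambda$ and $s(B)>Kv(B)$.*

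**Corollary 1.** *The smallest critical set has $(1-o(1))n^2$ entries for:*

- *abelian groups of growing rank, uniformly in the primes involved;*
- *symmetric groups and nonabelian simple groups of growing order;*
- *Latin squares $L$ with $\max_B\big||L\cap B|/n^2-v(B)\big|\to0$ as $n\to\infty$.*

*Proof.* Restricting a chain shows that $\ell$ is monotone under subgroups. A $d$-dimensional image of $\mathbb Z_p^r$ has rank at most $d$, so $\ell(\mathbb Z_p^r)=r$. This covers abelian groups and $S_k\ge\mathbb Z_2^{\lfloor k/2\rfloor}$. A nonabelian simple group has a faithful representation of dimension at most $\ell$, so Jordan's theorem (S1) bounds its order in terms of $\ell$. The last case follows from Theorem 2. ∎

**What is new here.** Bean's theorem gives $\iota(G)\le\lceil3n^2/4\rceil/n^2$ for every group. Theorem 1 determines exactly when this constant can be replaced by $o(1)$. It assumes no form of score or fusion rule, and the relabellings are deterministic and preserve the marginals exactly.

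## 5 A MECHANISM FOR TWINS

Let $S$ be a partial Latin square on classes $U_1,U_2,U_3$ of size at most $n$, with $|S|\ge n^2/M$. Put $\Lambda=\log M$ and $\varepsilon=e^{-\Lambda^4}$. We call $S$ *$\kappa$-spread* if, whenever $i\ne j$ and $A\subseteq U_i$, $A'\subseteq U_j$ have relative sizes with product $\rho$,

$$\frac{\#\{\text{cells meeting both }A\text{ and }A'\}}{|S|}\le\min\{\rho^{1-\kappa},(1+2\kappa)\rho\}+\varepsilon.\tag{2}$$

**Proposition 2 (Spread tasks have twins).** *There are absolute constants $\kappa\in(0,1/10]$ and $M_0$ such that every $\kappa$-spread $S$ has a twin, provided $M\ge M_0$ and $n\ge e^{\Lambda^2}$.*

The constant $\kappa$ does not depend on $M$. This lets a density increment reach a spread box (S2). Inside that box, a small deletion leaves a graph in which every edge extends in the expected number of ways (S3). We then decompose this graph from scratch while keeping an octahedron intact (S4–S6). An octahedron has two triangle decompositions, so the graph has at least two.

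## 6 Discussion and conclusion

When $\ell(G)$ is large, every dense task on $L_G$ has a twin that disagrees with it almost everywhere. A learner given only the input law and the two channel–label marginals cannot tell the two tasks apart, however it combines the channels.

The results concern deterministic labels and are asymptotic. Their constants give no useful bound for short pathways. The two sides of (1) are also far apart, and the correct rate remains open.

## REFERENCES

Anonymous. PaD: Joint interpretation of perturbation evidence. ICLR submission, 2027.

T. Austin. Ajtai–Szemerédi theorems over quasirandom groups. arXiv:1503.08746, 2015.

B. Barber, D. Kühn, A. Lo, D. Osthus. Edge-decompositions of graphs with high minimum degree. *Adv. Math.*, 2016.

R. Bean. A counting proof for the smallest critical set in a Latin square. arXiv:2610.18199, 2026.

M. Collins. On Jordan's theorem for complex linear groups. *J. Group Theory*, 2007.

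M. Delcourt, T. Kelly, L. Postle. Clique decompositions in random graphs via refined absorption. Preprint, 2024.

M. Delcourt, L. Postle. Refined absorption: a new proof of the existence conjecture. Preprint, 2024.

P. Diaconis, X. Shao, K. Soundararajan. Carries, group theory, and additive combinatorics. *Amer. Math. Monthly*, 2014.

A. Drápal, T. Kepka. On a distance of groups and Latin squares. *Comment. Math. Univ. Carolin.*, 1989.

S. Ehard, S. Glock, F. Joos. Pseudorandom hypergraph matchings. *Combin. Probab. Comput.*, 2020.

Y. Filmus, H. Hatami, K. Hosseini, E. Kelman. Sparse graph counting and Kelley–Meka bounds for binary systems. *FOCS*, 2024.

H. Furstenberg, Y. Katznelson. A density version of the Hales–Jewett theorem. *J. Anal. Math.*, 1991.

M. Ghandehari, H. Hatami, E. Mahmoodian. On the size of the minimum critical set of a Latin square. *Discrete Math.*, 2005.

S. Glock, D. Kühn, A. Lo, D. Osthus. The existence of designs via iterative absorption. *Mem. Amer. Math. Soc.*, 2023.

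W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

H. Hatami, Y. Qian. Teaching dimension, VC dimension, and critical sets in Latin squares. arXiv:1606.00032, 2016.

M. Jaber, Y. Liu, S. Lovett, A. Ostuni, M. Sawhney. Quasipolynomial bounds for the corners theorem. arXiv:2504.07006, 2025.

P. Keevash. The existence of designs II. arXiv:1802.05900, 2018.

Z. Kelley, S. Lovett, R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. *STOC*, 2024.

Z. Kelley, R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

H. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 1957.

I. Shkredov. On a generalization of Szemerédi's theorem. *Proc. London Math. Soc.*, 2006.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.

## S1 The lower bound

Let $\alpha(G)$ be the best additive accuracy. Then $\iota(G)\ge\alpha(G)\ge1/|G|$.

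**Cyclic groups.** Represent $\mathbb Z_n$ by the integers in $(-n/2,n/2]$. The additive score $2y(t+c)-y^2$ selects the representative nearest to the integer $t+c$. It is correct on the $\lceil3n^2/4\rceil$ pairs without a carry (compare Strassen, 1987; Diaconis et al., 2014).

**Extensions.** For $N\trianglelefteq G$ we have $\alpha(G)\ge\alpha(N)\alpha(G/N)$. To see this, choose a section $\sigma$ of $G\to G/N$, and write $t=\sigma(\bar t)h$ and $c=h'\sigma(\bar c)$. A candidate in the correct coset is $y=\sigma(\bar t)h''\sigma(\bar c)$, and $y=tc$ exactly when $h''=hh'$. On that coset, $h''$ is a function of $(t,y)$ and also of $(c,y)$. Add an optimal score for $N$ in these coordinates to a large multiple of an optimal tie-free score for $G/N$. The sum is additive, and it is correct whenever both component rules are.

Jordan's theorem says that a finite subgroup of $\mathrm{GL}_d(\mathbb C)$ has an abelian normal subgroup of index bounded in terms of $d$. The index can be taken to be $e^{O(d\log2d)}$ (Collins, 2007). That subgroup is diagonalizable, so it is a product of at most $d$ cyclic groups. Applying this to each factor of an optimal chain proves the lower bound in (1).

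The same argument shows that bounded $\ell$ gives a series as in Theorem 1. Conversely, a cyclic factor contributes at most $1$ to $\ell$, and a factor of order at most $m$ contributes at most $m$.

## S2 Finding a spread box

We deduce the remaining claims from Proposition 2. Let $K$ be large and let $S$ be identifiable with $|S|\ge2n^2/K$. Set

$$\Lambda_*=\exp(K^{3/\kappa}),\qquad\lambda=e^{-\Lambda_*^6},\qquad f(x)=x\big(\log\log(K/x)\big)^\kappa,\quad f(0)=0.$$

On $[0,1]$, $f$ is increasing and concave, and $f(x)\ge x$. Given $x\in(0,1]$, put $M=K/x$, with $\Lambda$ and $\varepsilon$ as in Section 5. For $0<\rho\le1$,

$$\frac{f(\rho x)}{f(x)}=\rho\left(\frac{\log(\Lambda+\log(1/\rho))}{\log\Lambda}\right)^{\kappa}\le\min\{\rho^{1-\kappa},\,(1+2\kappa)\rho+\varepsilon/2\}.\tag{3}$$

Indeed, the bracket is at most $1/\rho$. If $\rho\ge e^{-\Lambda^5}$, it is at most $6$, and $6^\kappa\le1+2\kappa$. Otherwise $\rho^{1-\kappa}\le\varepsilon/2$. We also have

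$$\frac{f(x)}{Kf(1)}\le s\le Kx\quad\Longrightarrow\quad s\ge1/M\ \text{ and }\ \Lambda\le\Lambda_*,\tag{4}$$

because $f(x)/x\ge f(1)$ and the hypothesis gives $(\log\Lambda)^\kappa\le K^2f(1)$.

### S2.1 Proof of Theorem 2

Suppose $s(B)\le Kv(B)$ whenever $v(B)\ge\lambda$. Among these boxes, choose $B$ maximizing $s(B)/f(v(B))$. Comparison with the whole cube shows that (4) applies with $x=v(B)$.

Shrink two sides of $B$ by a total factor $\rho$. If the new box has volume at least $\lambda$, maximality and (3) give (2) for $S\cap B$. Otherwise it contains at most a fraction $\rho M\le\lambda e^{2\Lambda_*}\le\varepsilon$ of $S\cap B$. Thus $S\cap B$ is spread and has a twin, a contradiction. ∎

### S2.2 Proof of the upper bound in Theorem 1

Let $S\subseteq L_G$. An *$H$-block*, for $H\le G$, is a subtable $\{(uh,h'w,uhh'w):h,h'\in H\}$, identified with $L_H$. For a box $B$ in a block, normalize $s(B)$ and $v(B)$ by $|H|$, and put $l(B)=|L_H\cap B|/|H|^2$. Define $\Psi(B)=s(B)/f(l(B))\le1$, with $0/0=0$.

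Call $B$ *uniform* if each side $U$ satisfies $\|\mathbb E_h1_U(h)\psi(h)\|_{\rm op}\le\lambda$ for every nontrivial irreducible unitary representation $\psi$ of $H$. By Plancherel and Cauchy–Schwarz, any box with at least one such side has $|l-v|\le\lambda$, as in Gowers (2008).

**Splitting blocks.** Suppose a side $U$ fails this test at $\psi$. Plancherel gives $\dim\psi\le\lambda^{-2}$. It also shows that the density of $U$ on a random coset of $N=\ker\psi$ has variance at least $\lambda^2$. Partition the block into $N$-blocks and restrict the box to each. Each side of a random $N$-block is a uniformly random coset, and $\ell(N)\ge\ell(H)-\lambda^{-2}$.

Weight blocks by their numbers of cells. While the nonuniform boxes have total weight above $\lambda$, split all their blocks. Each pass raises the mean sum of squared side densities by at least $\lambda^3$, and this sum is at most $3$. At the end, therefore, $\ell$ has dropped by at most $3\lambda^{-5}$ in every block.

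The values $s$ and $l$ of the starting box $B_0$ are the averages of their values on the pieces. By concavity of $f$, some uniform piece $B$ satisfies

$$s(B_0)\le\lambda+\Psi(B)f(l(B_0)).\tag{5}$$

**Choosing the box.** Let $\Psi_j$ be the maximum of $\Psi$ over boxes in blocks with $\ell(H)\ge\ell(G)-3j\lambda^{-5}$. Then $2/(Kf(1))\le\Psi_0\le\Psi_1\le\dots\le1$. Hence $\Psi_{j+1}\le\Psi_j+\lambda$ for some $j\le1/\lambda$.

Apply (4) and (5) to a maximizer for $\Psi_j$. We obtain a uniform box $B$, in a block with $\ell(H)\ge\ell(G)-3(j+1)\lambda^{-5}$, such that $\Psi(B)\ge\Psi_{j+1}-2\lambda e^{\Lambda_*}$. Thus (4) applies with $x=l(B)$, and every sub-box $B'$ has $\Psi(B')\le(1+\sqrt\lambda)\Psi(B)$.

Let $B'$ shrink two sides of $B$ by a total factor $\rho$. Its third side is unchanged, so $l(B')\le\rho x+2\lambda\le(\rho+\sqrt\lambda)x$. Subadditivity of $f$ gives

$$\frac{s(B')}{s(B)}\le\frac{f(\rho x)+f(\sqrt\lambda\,x)}{f(x)}+\sqrt\lambda.$$

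By (3), $S\cap B$ is spread. Proposition 2 then forces $\ell(H)\le|H|<e^{\Lambda^2}\le1/\lambda$, so $\ell(G)\le7\lambda^{-6}$. Taking $S$ of maximum size and $K$ the larger of $2/\iota(G)$ and a large constant proves (1). ∎

## S3 Typical neighborhoods

S3–S6 prove Proposition 2. Fix $r=100$. We choose $\kappa$ small with $1/\kappa$ an integer, and then $M_0$ large. A quantity is *negligible* if it is $e^{-\Omega(\Lambda^2)}$. This property survives fixed positive powers and multiplication by $M^{O(1)}$. Every fixed negative power of $n$ is negligible, and $M=n^{o(1)}$.

Each class has size at least $n/M$, and each pair of classes has edge density $d_{ij}=|S|/(|U_i||U_j|)\ge1/M$. Let $g\le M$ be the edge indicator divided by the relevant density. For vertices outside $U_i$, put

$$\Phi(v_1,\dots,v_j)=\mathbb E_{w\in U_i}\prod_{a\le j}g(v_a,w).$$

**Lemma 1.** *For some $\gamma=O(\sqrt\kappa)$, any $j\le r$ independent uniform vertices from prescribed classes satisfy $|\Phi-1|\le\gamma$, except with negligible probability.*

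*Proof.* Let $q\in[\Lambda^2,\Lambda^2+2]$ be even and put $Q=q/\kappa$. First let all $v_a$ range over one class.

Write $d(v)=\Phi(v)$, which has mean $1$. Apply the first bound in (2) to the complement of $\{d<1-2\kappa\}$, and the second to $\{d>1+3\kappa\}$. Both exceptional sets have measure at most $\varepsilon/\kappa$. Hence $\|d-1\|_Q\le4\kappa$.

Integrating (2) over level sets gives, for nonnegative $\phi,\chi$,

$$\mathbb E\,g(v,w)\phi(v)\chi(w)\le(1+2\kappa)\,\mathbb E\phi\,\mathbb E\chi+\varepsilon\|\phi\|_\infty\|\chi\|_\infty.$$

Expand $\mathbb E\Phi^Q$ and use this to remove its $jQ$ factors one at a time. Each additive error is at most $\varepsilon M^{jQ}=e^{-(1-o(1))\Lambda^4}$. Therefore

$$\|\Phi\|_Q\le(1+3\kappa)^j\qquad(j\le2r).\tag{6}$$

Let $E(v,v')=\mathbb E_w(g(v,w)-1)(g(v',w)-1)$. Every moment of $E$ is an average of squares, hence nonnegative. Also $1+E=\Phi(v,v')-(d(v)-1)-(d(v')-1)$. It follows that

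$$\kappa^{-q}\,\mathbb EE^q\le\binom Qq\mathbb EE^q\le\mathbb E(1+E)^Q\le(1+O(\kappa))^Q,$$

so $\|E\|_q=O(\kappa)$.

Now allow mixed classes. Write $\Phi-1=\sum_aF_a$, where $F_a=\mathbb E_w(g(v_a,w)-1)\prod_{b<a}g(v_b,w)$. Expand $F_a^q$ using $w_1,\dots,w_q$ and average over the $v$'s. Apply Hölder with exponent $2$ to the factor from $v_a$ and exponent $2r$ to the others. By (6),

$$\mathbb EF_a^q\le(\mathbb EE^q)^{1/2}(1+3\kappa)^{rq}.$$

Thus $\|\Phi-1\|_q=O(\sqrt\kappa)$. Markov's inequality gives failure probability at most $e^{-q}$. ∎

**Cleaning.** A list of vertices is *good* if its entries are distinct and, for each $i$, every sublist of at most $r$ vertices outside $U_i$ has $|\Phi-1|\le\gamma$. A random list with $r+1$ vertices per class fails with probability at most $\zeta^2$, for a negligible $\zeta$.

An edge is *sound* if adding $r$ random vertices per class to its endpoints gives a good list with probability at least $1-\zeta$. At most $3\zeta n^2$ edges are unsound. Delete the cells containing them. Then delete each vertex that lay in more than $\sqrt\zeta n$ of those cells, together with all its cells.

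At most $9\sqrt\zeta n$ vertices are deleted. Two vertices share at most one cell, so each survivor loses at most $10\sqrt\zeta n$ cells. Let $S'$ be the remaining cells, and let $\Gamma=\Gamma(S')$ without isolated vertices. It suffices to find two triangle decompositions of $\Gamma$.

We keep the original classes, densities and good lists, except that lists containing a deleted vertex no longer count as good.

A *pattern* is a graph on at most $r$ vertices, each assigned to a class. A *copy* is a class-preserving homomorphism. Given a placement of some *root* vertices, we normalize the number of extensions by the class sizes of the other vertices and the densities of the edges meeting those vertices.

**Lemma 2.** *Let $\Gamma'$ arise from $\Gamma$ by deleting a negligible multiple of $n$ edges at each vertex. Count extensions in $\Gamma'$.*

*(a) For every placement of the roots, the normalized number of extensions to good copies is at most $1+O(\gamma)$.*

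*(b) Suppose the root neighbors of each non-root vertex lie within one edge of $\Gamma$. Then the normalized number of extensions is $1\pm O(\gamma)$. This remains true if the new vertices must be distinct and avoid a given set of negligible relative size. If the roots are the endpoints of one edge, it remains true for good copies.*

*Proof.* The relevant sublists of a good list have normalized common neighborhoods $1\pm2\gamma$ in $\Gamma'$. Placing the vertices one at a time proves (a).

In (b), soundness shows that the earlier neighbors of the next vertex form a good list for all but a negligible fraction of partial assignments. Each assignment has normalized weight at most $M^{r^2}$. Each step therefore multiplies the count by $1\pm2\gamma$, up to a negligible error. Each additional restriction also excludes only a negligible fraction of assignments. ∎

## S4 Exact fractional decompositions

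Orient edges $U_1\to U_2\to U_3\to U_1$, so that triangles are directed cycles. A *circulation* is an edge function with equal incoming and outgoing sums at every vertex. A graph is *Eulerian* if its indicator is a circulation. For triangle weights $w$, let $\partial w(e)$ be the total weight of the triangles containing $e$. Put $\mu=|S|^2/(|U_1||U_2||U_3|)=n^{1-o(1)}$, the expected number of triangles on an edge of any type.

**Lemma 3.** *If $\Gamma'$ is as in Lemma 2 and is Eulerian, its triangles have weights $0\le w\le2/\mu$ with $\partial w=1$.*

*Proof.* For each type of edge $e=u\to v$, form a pattern $P$ as follows. Add internally disjoint directed paths $p_u,p_v$ from $u,v$ to a common new vertex in $U_1$. A path starting in $U_1$, $U_2$ or $U_3$ has length $3$, $2$ or $4$, respectively. Then add a hub triangle, joining each hub vertex to all vertices of the other two classes.

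The circulation $e+p_v-p_u$ equals $\partial\xi$ for a fixed integer weighting $\xi$ of the triangles of $P$. First cancel each of its edges with the triangle joining that edge to the hub. Each non-hub vertex then carries equal values on its two hub edges, which one triangle cancels. What remains is a multiple of the hub triangle.

Let $m_P$ be the product of the class sizes and edge densities of $P$, and put $\omega_P=|S|/m_P$. For a circulation $Z$ on $\Gamma'$, define

$$JZ=\sum_P\ \sum_{\text{good copies of }P}\omega_P\,Z(e)\,\xi.$$

Lemma 2(a), rooted at a triangle, gives $\|JZ\|_\infty=O(\|Z\|_\infty/\mu)$. We claim that

$$\|Z-\partial JZ\|_\infty=O(\gamma)\|Z\|_\infty.\tag{7}$$

The three terms of $\partial\xi$ lie in the induced subpatterns $P'=e$, $e\cup p_v$ and $e\cup p_u$. Group each term by its copy of $P'$. That copy has weight $\omega_{P'}W$, where $W\le1+O(\gamma)$ is its normalized number of good extensions.

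Fix an edge of $P'$ and its image in $\Gamma'$. Over the corresponding copies, Lemma 2(b) gives $\sum\omega_{P'}=1\pm O(\gamma)$ and $\sum\omega_{P'}W=1\pm O(\gamma)$. Hence $\sum\omega_{P'}|W-1|=O(\gamma)$. Replacing $W$ by $1$ therefore changes $\partial JZ$ by $O(\gamma)\|Z\|_\infty$ on each edge.

After this replacement, the $e$ terms sum to $Z$. A path starting at $x\in U_i$ occurs positively with each edge entering $x$ and negatively with each edge leaving $x$. The weights agree, because both expected degrees are $|S|/|U_i|$. These terms cancel since $Z$ is a circulation, proving (7).

The circulation $Z_0=1-\partial(1/\mu)$ has norm $O(\gamma)$. Set $Z_{j+1}=Z_j-\partial JZ_j$. For small $\gamma$, the weights $w=1/\mu+\sum_jJZ_j$ satisfy $\partial w=1$ and $w=(1\pm O(\gamma))/\mu$. ∎

## S5 Routing an unknown remainder

**Lemma 4.** *Let $X$ be a digraph on at most $3n$ vertices with maximum degree at most $\Delta$, where $1\le\Delta\le n$. There are a multidigraph $A$ on the same vertices, with loops allowed, and a family $\mathcal C$ of directed closed trails of length at most four in $X\sqcup A$, such that:*

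1. *$A$ has maximum degree at most $\sqrt{n\Delta}(\log n)^{O(1)}$;*
2. *each arc lies in $(\log n)^{O(1)}$ members of $\mathcal C$;*
3. *for every Eulerian $R\subseteq X$, the graph $R\sqcup A$ decomposes into members of $\mathcal C$.*

*Proof.* Pad the vertex set to $\{0,1\}^k$ with $k$ minimal. At the end, identify the added vertices with distinct original ones, which at most doubles the maximum degree.

**Contracting to loops.** Let $\pi_j$ set bit $j$ to zero and let $\tau_j$ flip it. Both act by push-forward on flows on ordered pairs. Put $R_0=R$. By integrality of circulations, there is an integer circulation $R'_j$ between the floor and ceiling of $\pi_jR_{j-1}/2$. Set

$$R_j=(\pi_jR_{j-1}-R'_j)+\tau_jR'_j.$$

The arcs of $R_j$ join vertices that agree in their first $j$ bits, so $R_k$ consists of loops.

Define capacities, independent of $R$, by $c_0=1_X$, $h_j=\lceil\pi_jc_{j-1}/2\rceil$ and $c_j=h_j+\tau_jh_j$. Then $R_j\le c_j$ and $R'_j\le h_j$. The flows $h_j$ and $\tau_jh_j$ live on disjoint vertex sets, so the maximum weighted degree grows only through rounding. At step $j$ it grows by at most the degree of the support, which is at most $\min(2^j\Delta,2^{k-j+1})$. Every $c_j$ therefore has degree $O(\sqrt{n\Delta})$.

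For a circulation $F$ and a vertex map $\phi$,

$$F-\phi F=\sum_{(u,v)}F(u,v)\big[(u,v)+(v,\phi v)-(\phi u,\phi v)-(u,\phi u)\big].$$

Each bracket is a signed closed walk. Apply this to both terms of $R_{j-1}-R_j=(R_{j-1}-\pi_jR_{j-1})+(R'_j-\tau_jR'_j)$. Let $\mathcal F$ be the multiset of all these walks and the final loops, each repeated according to its capacity. Every $R$ is the sum of a submultiset of $\mathcal F$, and each vertex meets $O(k\sqrt{n\Delta})$ members.

**Separating parallel arcs.** Give each occurrence of an arc in $\mathcal F$ a private copy. For each ordered pair, collect its copies and its arc in $X$, if any. The difference between $R$ and the chosen walks has coefficients in $\{0,\pm1\}$ on this collection, and they sum to zero.

Pad the collection to a power of two and arrange it as a hypercube. Every hypercube cut has at least as many edges as its smaller side has vertices. By max-flow min-cut, the difference is a $\{0,\pm1\}$-combination of differences of neighboring copies. Add all these signed walks of length two to $\mathcal F$. Now every $R$ is a $\{0,\pm1\}$-combination of members, and each arc lies in at most $m=O(\log n)$ of them.

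**Removing signs.** Let $A$ consist of $m$ new forward and $m$ new reversed copies of each arc in these collections. Suppose the combination traverses an arc $p$ times forward and $p'$ times backward. Then $p-p'$ is $1$ if the arc lies in $R$, and $0$ otherwise.

Use distinct forward and reversed copies for these traversals, counting the arc itself as a forward copy if it lies in $R$. Exactly $m-p'$ copies remain in each direction, and they pair into closed trails of length two. Let $\mathcal C$ contain all such pairs and all realizations of members of $\mathcal F$ in either direction. Each member has $O(m^4)$ realizations, which gives the stated bounds. ∎

## S6 Proof of Proposition 2

Put $\theta=10^{-4}$.

**Reserve.** Select each cell of $S'$ independently with probability $n^{-\theta}$, and let $X$ be the union of the selected triangles. Each edge lies in $(1\pm O(\gamma))\mu$ triangles. Apart from its own cell, these use disjoint pairs of cells for their other two edges. By Chernoff's bound, we can fix $X$ with maximum degree at most $4n^{1-\theta}$, such that each edge outside $X$ forms at least $n^{1-2\theta-o(1)}$ triangles with two edges of $X$. Apply Lemma 4 to $X$.

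**Absorbers.** A directed closed trail $Z=x_0\dots x_{m-1}$ in $\Gamma$ has length divisible by three. Take new vertices $y_i,z_i$, indexed modulo $m$, which are distinct except that $z_0=z_3=z_6=\cdots$. Place $y_i$ in the class of $x_{i+2}$ and $z_i$ in the class of $x_{i+1}$. Let $Q_Z$ be the edge-disjoint union of the triangles

$$x_{i+1}y_iy_{i+1},\qquad y_{i+1}z_iz_{i+1}.$$

Then $Q_Z\cup Z$ also decomposes, into the triangles

$$x_ix_{i+1}y_i,\qquad y_iy_{i+1}z_i,\qquad z_0z_{3j+1}z_{3j+2}.$$

**Embedding.** Embed the following edge-disjointly in $\Gamma-X$.

1. One octahedron $K_{2,2,2}$.
2. For each arc of $A$, a directed path of length $3$, $4$ or $5$ with the same ends. Members of $\mathcal C$ become closed trails of length at most $20$.
3. For each such trail $Z$, a copy of $Q_Z$.

In every case, the root neighbors of a new vertex lie within one edge of $\Gamma$. Lemma 2(b) therefore permits a greedy embedding as long as the used degrees stay negligible relative to $n$.

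To control them, suppose each vertex is a root at most $b$ times in a stage. Forbid a vertex as a new vertex once it has served as one $bn^{\theta/10}$ times. Only $O(n^{1-\theta/10})$ vertices become forbidden. We can take $b=n^{1-\theta/2+o(1)}$ in stage 2 and $b=n^{1-2\theta/5+o(1)}$ in stage 3. The union $A^*$ of the embedded graphs thus has maximum degree at most $n^{1-\theta/4}$.

For every Eulerian $R\subseteq X$, the graph $A^*\cup R$ has at least two triangle decompositions. Lemma 4 splits $R$ and the paths into trails. Decompose $Q_Z\cup Z$ for those trails and $Q_Z$ alone for the others. Then use either decomposition of the octahedron. Taking $R=\varnothing$ shows that $A^*$ is Eulerian, so Lemma 3 applies to $\Gamma'=\Gamma-X-A^*$.

**Approximate decomposition.** We use the following special case of Ehard et al. (2020, Theorem 1.2).

> Let $\eta=1/900$ and let $\Delta$ be large. Consider a 3-uniform hypergraph with maximum degree at most $\Delta$, codegrees at most $\Delta^{1/2}$ and at most $\exp(\Delta^{\eta^2})$ edges. Given at most $\exp(\Delta^{\eta^2})$ sets of edges, each of size at least $\Delta^{3/2}$, some matching contains $(1\pm\Delta^{-\eta})|F|/\Delta$ edges from each given set $F$.

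Keep each triangle of $\Gamma'$ independently with probability $\sqrt n\,w$, where $w$ comes from Lemma 3. With high probability, every edge lies in $(1\pm n^{-1/5})\sqrt n$ kept triangles. These triangles form a hypergraph on the edges of $\Gamma'$ with codegrees at most one.

Apply the theorem with $\Delta=(1+n^{-1/5})\sqrt n$. For each vertex of $\Gamma'$, take as a given set the $n^{3/2-o(1)}$ kept triangles through it. We obtain edge-disjoint triangles that leave at most $n^{1-5\theta}$ edges of $\Gamma'$ uncovered at each vertex.

**Completion.** Cover each remaining edge of $\Gamma'$ by a triangle with two unused edges of $X$. Forbid an apex once it has been used $n^{1-5\theta/2}$ times. At any step, used edges and forbidden apexes exclude $O(n^{1-5\theta/2})$ of at least $n^{1-2\theta-o(1)}$ choices, so the process finishes.

The unused part $R$ of $X$ is Eulerian, because it is obtained from $\Gamma$ by removing $A^*$ and triangles. Hence $A^*\cup R$, and therefore $\Gamma$, has at least two triangle decompositions. So $S'$ has a twin, and so does $S$. ∎
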